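# To share or not to share: the full posterior of a treatment effect under a joint R2D2 prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint R2D2 prior makes a treatment effect share one variance budget with many covariates. Drawing the Dirichlet weights from their prior, Riha et al. (2026) find that the effect is shrunk by a factor that persists as $n$ and $p$ grow proportionally. We ask what happens when the data update the weights, $R^2$ and the residual variance. The posterior is then consistent, but it can be biased by arbitrarily many standard errors. For weak covariate signal, we locate it exactly to leading order. With irrelevant covariates, it behaves like a bridge estimator with exponent $4/5$. Effects below an explicit multiple of $n^{-1/3}$ are erased, the posterior jumps at that threshold to one third of the true effect, and a fixed effect $\alpha^*$ has bias of order $n^{-2/5}|\alpha^*|^{-1/5}$. The model also loses at least a multiple of $n^{3/5}$ in expected log predictive density, even when the prior is predictively consistent.

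## 1 Introduction

Priors on $R^2$ let modellers add covariates without inflating the prior variance of the signal. Riha et al. (2026) call this property predictive consistency and argue that it often makes model selection unnecessary. They also report an exception in randomised trials. If the treatment coefficient is included in the Dirichlet decomposition of an R2D2 prior, its credible intervals undercover badly.

Their explanation conditions on the hyperparameters. Under the prior, the treatment receives a share of order $1/p$ of the variance. At that share, its conditional posterior mean is inconsistent when $p/n\to\gamma\in(0,1)$. But a strong effect can claim a larger share, or enlarge the whole budget. We ask how far it does each, and what remains of the bias. Our contributions are:

- A variational principle that locates the posterior when the covariate signal is weak, and a formula for the bias (Theorems 1 and 2).
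- Consistency for every bounded covariate signal, with rate $n^{-1/2}$ for Gaussian coefficients of fixed total variance (Theorem 3).
- The limiting thresholding rule and a lower bound on the predictive loss when the covariates are irrelevant (Corollaries 4 and 5).

### 1.1 Takeaways for modellers

**(1) Hyperparameters drawn from the prior can misrepresent the posterior.** The conditional inconsistency disappears once they are integrated out.

**(2) The treatment should still have its own prior.** With weak covariates, the bias is much larger than the standard error, and coverage tends to zero.

**(3) Predictive consistency does not bound the gain from selection.** One real effect can inflate the prior variance of every irrelevant coefficient, and the model then overfits.

### 1.2 Related work

#### 1.2.1 Shrinkage priors with exponential tails

Zhang et al. (2022) introduce the R2D2 prior and prove contraction when its Dirichlet concentration tends to zero. We keep the concentration fixed, as Riha et al. do. The prior is then close to the normal-gamma prior of Griffin and Brown (2010), which includes the Bayesian lasso (Park and Casella, 2008).

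It is known that exponential tails shift large signals by a constant (Pericchi and Smith, 1992), and that one global scale must then compromise between signal and noise (Carvalho et al., 2010). Castillo et al. (2015) and Bhattacharya et al. (2016) prove that such priors can contract suboptimally. These are the closest results to ours. They give lower bounds, whereas we identify the scale that the posterior chooses and the resulting estimator. Bridge penalties are due to Frank and Friedman (1993). To our knowledge, their emergence from this hierarchy is new.

#### 1.2.2 Posteriors with many covariates

Barbier et al. (2021), Lee et al. (2025) and Sáenz and Sur (2026) obtain precise high-dimensional asymptotics under product priors of fixed scale. Gao and You (2026) study how the hyperprior on a global scale affects shrinkage risk. In our problem, a single coefficient drives the global scale and the hyperprior drops out. The bias also differs from regularisation-induced confounding (Hahn et al., 2018), since the treatment is randomised.

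### 1.3 Structure of this paper

Section 2 specifies the model, Section 3 states the main results, and Section 4 applies them to irrelevant covariates. Section 5 discusses limitations. The appendices contain the proofs.

## 2 Methods

### 2.1 Key concepts

We fit $y\sim\mathrm{normal}(\alpha z+X\beta,\,vI_n)$ with unknown residual variance $v$, under the following assumptions.

**(A1) Design.** The assignments $z_i\sim\mathrm{Bernoulli}(1/2)$ and the entries $X_{ij}\sim\mathrm{normal}(0,1)$ are independent, and $p/n\to\gamma\in(0,1)$.

**(A2) Data-generating process.** We observe $y=\alpha^*z+X\beta^*+\varepsilon$ with independent $\varepsilon\sim\mathrm{normal}(0,I_n)$, so effects are measured in residual standard deviations. The effect $\alpha^*$ may depend on $n$ and is bounded. The vector $\beta^*$ is independent of $(z,X,\varepsilon)$, and $\|\beta^*\|$ is bounded with probability tending to one.

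**(A3) Joint R2D2 prior.** The variance $v$ has a fixed proper prior with positive continuous density $\pi$. Independently, $R^2$ is beta distributed with fixed shapes $a_1,a_2$, and $(\phi_0,\dots,\phi_p)\sim\mathrm{Dirichlet}(a,\dots,a)$ with fixed $a>0$. With the *budget* $\omega=R^2/(1-R^2)$, the coefficients are conditionally independent:
$$\alpha\sim\mathrm{normal}(0,v\omega\phi_0),\qquad \beta_j\sim\mathrm{normal}(0,v\omega\phi_j).$$

A statement holds *under the posterior* if its posterior probability tends to one in probability. The covariates have *Gaussian signal* $\omega^*\ge0$ if $\beta^*\sim\mathrm{normal}(0,\omega^*I_p/p)$. Credible intervals are equal-tailed, with any fixed level.

### 2.2 Illustrative example: Part 1

Experiment 4 of Riha et al. uses $n=150$, $p=100$ and $a=1$. When the treatment's share of the explained variance rises from $0.2$ to $0.8$, the reported error of the treatment-only model is unchanged. A multiplicative bias would make the error of the joint prior grow. Instead, its root mean square error goes from $0.61$ to $0.59$ at low signal, and from $0.34$ to $0.23$ at high signal.

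## 3 Properties of the full posterior

### 3.1 Intuition

Given the budget $\omega$, the prior of $\alpha$ has approximately exponential tails with rate $\sqrt{2ap/\omega}$. The posterior can reduce this penalty by shrinking $\alpha$ or by raising $\omega$. Shrinking $\alpha$ costs about $n(\alpha-\alpha^*)^2/4$ in log likelihood. Raising $\omega$ overstates the variance of all covariate effects, which costs about $n(\omega-\omega^*)^2/(4\gamma)$. Dividing the total by $n$ suggests the criterion
$$F_n(\alpha,\omega)=\frac{(\alpha-\alpha^*)^2}{4}+\frac{(\omega-\omega^*)^2}{4\gamma}+|\alpha|\sqrt{\frac{2a\gamma}{n\omega}}.$$
Its natural scale is $r_n^2$, where
$$r_n=\omega^*+(\alpha^{*2}/n)^{1/5}+n^{-1/3}.$$
In particular, $\inf F_n\le F_n(\alpha^*,r_n)=O(r_n^2)$.

### 3.2 Formalisation

**Theorem 1 (Variational principle).** *Suppose the covariates have Gaussian signal $\omega^*\le n^{-c_0}$ for some $c_0>0$. For every $\delta>0$ there is $c>0$ such that, with probability tending to one,*
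$$\Pi\big(F_n(\alpha,\omega)>\inf F_n+\delta r_n^2\ \big|\ y\big)\le e^{-cnr_n^2}.$$

Theorem 1 determines $\alpha$ only up to $o(r_n)$, which can exceed the bias. The next result resolves the finer scale. Let $\hat\omega\ge\omega^*$ minimise $F_n(\alpha^*,\cdot)$, and define $\lambda_n$ as follows:
$$\hat\omega^{3/2}(\hat\omega-\omega^*)=|\alpha^*|\sqrt{\frac{2a\gamma^3}{n}},\qquad \lambda_n=\sqrt{\frac{8a\gamma}{n\hat\omega}}.\tag{1}$$

**Theorem 2 (Bias).** *In the setting of Theorem 1, suppose $n^{1/3}(|\alpha^*|+\omega^*)\to\infty$. Then, under the posterior, $\omega/\hat\omega\to1$ and*
$$\alpha=\operatorname{sign}(\alpha^*)\,(|\alpha^*|-\lambda_n)_++o(\lambda_n).$$

The posterior thus soft-thresholds the effect, at a level that depends on the effect itself. Since $\hat\omega\to0$, this level is much larger than $n^{-1/2}$.

**Theorem 3 (Covariate signal that need not vanish).**

1. *Under (A1)–(A3) alone, $\alpha-\alpha^*\to0$ under the posterior.*
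2. *Fix $\alpha^*\neq0$ and a Gaussian signal $\omega^*>0$. For every $M_n\to\infty$, we have $|\alpha-\alpha^*|\le M_nn^{-1/2}$ under the posterior.*
3. *Fix $\alpha^*\ne0$ and $\epsilon>0$. There is $\rho>0$ such that, if $\|\beta^*\|\le\rho$ with probability tending to one, the coverage of the credible interval has limit superior at most $\epsilon$.*

### 3.3 Illustrative example: Part 2

For a fixed effect $\alpha^*\neq0$, the theorems give the following orders.

| Gaussian signal | Order of $\lvert\alpha-\alpha^*\rvert$ under the posterior |
|---|---|
| $\omega^*\lesssim n^{-1/5}$ | $n^{-2/5}$ |
| $n^{-1/5}\ll\omega^*\le n^{-c_0}$ | $(n\omega^*)^{-1/2}$ |
| $\omega^*>0$ fixed | at most $n^{-1/2}$ |

By (1), $\lambda_n$ decreases in $|\alpha^*|$. This agrees qualitatively with the errors quoted in Section 2.2.

## 4 Examples with irrelevant covariates

Throughout this section, $\beta^*=0$ and $c_\star=(4a^2\gamma)^{1/5}$.

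### 4.1 Estimating the treatment effect

**Corollary 4 (Bridge thresholding).**

1. *Let $\alpha^*=xn^{-1/3}$ with $|x|\ne x_0:=3(4a^2\gamma)^{1/6}$. Under the posterior,*
$$n^{1/3}\alpha\ \to\ \operatorname*{arg\,min}_{A\in\mathbb R}\ \big\{(A-x)^2+5c_\star|A|^{4/5}\big\}.$$
*The limit is zero for $|x|<x_0$, and tends to $x_0/3$ as $x\downarrow x_0$.*
2. *If $n^{1/3}|\alpha^*|\to\infty$, then under the posterior*
$$\alpha-\alpha^*=-(2c_\star+o(1))\operatorname{sign}(\alpha^*)\,|\alpha^*|^{-1/5}n^{-2/5}.$$

*Coverage tends to zero in case 2, and in case 1 when $x\neq0$.*

**Takeaways.** The treatment-only model has standard error about $\sqrt{2/n}$. The threshold therefore lies at $3(a^2p/2)^{1/6}$ standard errors. This leading-order formula gives $5.8$ for $p=100$ and $a=1$. It does not involve $a_1$ or $a_2$, so no fixed choice of the beta prior on $R^2$ removes the problem.

### 4.2 Predicting new observations

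Let $\Delta_n$ be $n$ times the Kullback–Leibler divergence from the true law of a new response to the posterior predictive, averaged over a new design point. This is the loss in expected log predictive density on the scale used by Riha et al., where differences below $4$ count as negligible.

**Corollary 5 (Predictive loss).** *For fixed $\alpha^*\ne0$, there is $c>0$ such that $\Delta_n\ge cn^{3/5}$ with probability tending to one.*

**Takeaways.** The treatment-only model is a regular two-parameter model and loses $O_P(1)$, so selecting it gains an unbounded amount. This holds even if $a_2>1$ and $\mathbb E v<\infty$, which make the R2D2 prior predictively consistent.

## 5 Discussion

A shared variance budget affects both kinds of coefficient. Irrelevant covariates hold the budget down and bias the treatment effect. The treatment pushes the budget up and makes the covariates fit noise. The exponents $1/3$, $2/5$ and $4/5$ come from this balance. They support the recommendation of Riha et al. to split the prior, although the full posterior is consistent.

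The results have several limitations. They are asymptotic, and we have not assessed their accuracy at moderate $n$. The covariates are independent and Gaussian, and a concentration $a$ that decreases with $p$ is not covered. For fixed $\omega^*>0$, we obtain the rate but not the limiting distribution. Corollary 5 is a lower bound only.

## References

Barbier, J., Chen, W.-K., Panchenko, D. and Sáenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

Bhattacharya, A., Dunson, D. B., Pati, D. and Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. *Stoch. Process. Appl.* 126.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

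Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* 35.

Gao, W. Y. and You, Z. (2026). Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509.

Griffin, J. E. and Brown, P. J. (2010). Inference with normal-gamma prior distributions in regression problems. *Bayesian Anal.* 5.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13.

Lee, S., Deb, N. and Mukherjee, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

Park, T. and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.* 103.

Pericchi, L. R. and Smith, A. F. M. (1992). Exact and approximate posterior moments for a normal location parameter. *J. R. Stat. Soc. B* 54.

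Riha, A. E., Lindgren, L., Kohns, D., Bürkner, P.-C. and Vehtari, A. (2026). To select or not to select: predictively consistent priors instead of model selection. arXiv:2606.22850.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 4.

Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. *J. Amer. Statist. Assoc.* 117.

## Appendix A: Notation and localisation

Put $h=\alpha-\alpha^*$ and $u=y-\alpha^*z$, and write $N(w;\Sigma)$ for the centred normal density. The likelihood is $N(u-hz-X\beta;vI)$. The *mass* of a set is the integral of the likelihood over it against the prior, and the *evidence* is the total mass. Let $X_j$ be the columns of $X$, let $W=XX^T/p$, and let $Q$ project onto $\mathrm{col}(X)^\perp$. The constants $c,C$ may change between occurrences, and "w.h.p." means with probability tending to one.

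**Rotation.** Rotating $(z,X,u)$ jointly leaves the posterior unchanged, and rotating $(X,u)$ preserves its law. We may therefore take $z$ to be uniform on its sphere given $\|z\|$, independently of $(X,u)$. Since $\|z\|^2\le n$, every function $m$ of $(X,u)$ satisfies
$$\mathbb E\big[e^{z^Tm}\mid X,u\big]\le e^{\|m\|^2/2}.\tag{2}$$

**Standard Gaussian estimates.** W.h.p., the singular values of $X$ lie in $[c\sqrt n,C\sqrt n]$, $\|u\|^2\le Cn$, and $\|Q(u-hz)\|^2\ge cn(1+h^2)$ for all $h$. Consequently,
$$\|u-hz-X\beta\|^2\ge cn(1+h^2+\|\beta\|^2)\quad\text{for all }h,\beta.\tag{3}$$
In probability, $\|z\|^2/n\to1/2$, $\max_j|\|X_j\|^2/n-1|\to0$, $\operatorname{tr}W/n\to1$ and $\operatorname{tr}W^2/n\to1+1/\gamma$.

**Gamma representation.** Let $g_0,\dots,g_p$ be independent gamma variables with shape $a$ and mean one. Put $\bar g=p^{-1}\sum_{j=0}^pg_j$, $\phi_j=g_j/(p\bar g)$ and $t=\omega/\bar g$. The prior variance of coefficient $j$ is then $vtg_j/p$. Given $g$, the density of $t$ is $\bar gf(t\bar g)$, where $f(t)\propto t^{a_1-1}(1+t)^{-a_1-a_2}$.

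Let $\Pi'$ be the normal-gamma prior in which instead $t\sim f$ independently of $g$. Under $\Pi'$ and given $(t,v)$, the effect $\alpha$ is independent of $\beta$. Its density is $b\,k(b\alpha)$, where
$$b=\sqrt{2ap/(vt)}.$$
Moment generating functions identify $k$ as the density of a difference of two independent $\mathrm{Gamma}(a,1)$ variables. As a centred normal mixture, $k$ is symmetric and unimodal. The convolution formula gives
$$k(x)\asymp|x|^{a-1}e^{-|x|}\qquad(|x|\ge1).\tag{4}$$

**Lemma A.1 (Reduction to $\Pi'$).** *Under either prior, w.h.p. the evidence is at least $e^{-Cn}$. For every $C'$ there is $C_0$ such that, w.h.p., the complement of*
$$\mathcal K=\{v,\bar g\in[1/C_0,C_0];\ \ |h|,\|\beta\|,t\le C_0\}$$
*has mass at most $e^{-C'n}$. Both statements remain true with $h$ frozen at zero. Moreover, w.h.p., $\Pi(B\mid y)\le C\,\Pi'(B\mid y)+e^{-n}$ for all $B$.*

*Proof.* Both priors give probability at least $c$ to $\{|\alpha|,\|\beta\|\le1,\ 1\le v\le2\}$, where the likelihood is at least $e^{-Cn}$.

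By (3), the likelihood is always at most $e^{Cn}$. It is below any prescribed exponential unless $v,1/v,|h|,\|\beta\|$ are bounded. The variables $\bar g$ and $\|\beta\|^2/(vt)$ are averages of independent positive variables. By Chernoff's bound, the prior probability that either is very small, or that $\bar g$ is very large, is also below any prescribed exponential. This bounds the mass outside $\mathcal K$.

On $\mathcal K$, the ratio $d\Pi/d\Pi'=\bar gf(t\bar g)/f(t)$ is bounded above and below. This gives the last claim. $\square$

From now on we work under $\Pi'$, with $C'$ large and fixed.

**Lemma A.2 (Localisation).** *There are constants $C_1,\eta_0>0$ such that, if $C_1(\|\beta^*\|+n^{-1/6})\le\eta\le\eta_0$ w.h.p. for a deterministic $\eta=\eta_n$, then w.h.p. the set*
$$\{|h|,\ |v-1|,\ \|\beta\|^2,\ t,\ |\bar g-1|\le C\eta,\quad \|\beta\|^2\ge vt/2\}$$
*has posterior probability at least $1-e^{-cn\eta^2}$.*

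*Proof.* We use the testing argument of Schwartz (1965), conditionally on $z$ and $\beta^*$.

Consider the set where $|h|,|v-1|\le1/n$, $t\in[n^{-1/3},2n^{-1/3}]$ and $\|\beta\|^2\le Cn^{-1/3}$. By (4), it has prior probability at least $e^{-Cn^{2/3}}$. Pairing $\beta$ with $-\beta$ shows that, w.h.p., the evidence is at least
$$N(u;I)e^{-Cn^{2/3}}\ge N(\varepsilon;I)e^{-n\|\beta^*\|^2-Cn^{2/3}}.$$

Let $E$ be the event that $z^Tu/n$, $\|u\|^2/n-1$ and $\|Qu\|^2/(n-p)-1$ all lie in $[-\eta,\eta]$. It holds w.h.p. under the truth. Under $\theta=(\alpha,\beta,v)$, with $X$ random, we have $u\sim\mathrm{normal}(hz,(v+\|\beta\|^2)I)$ and $\|Q(u-hz)\|^2\sim v\chi^2_{n-p}$.

If $v+\|\beta\|^2\ge4$, then $P_\theta(E)\le e^{-cn}$. Otherwise, outside probability $Ce^{-cn\eta^2}$, the three conditions in $E$ successively force $h$, $v+\|\beta\|^2-1$ and $v-1$ to be $O(\eta)$. Hence $P_\theta(E)\le Ce^{-cn\eta^2}$ unless $|h|,|v-1|,\|\beta\|^2\le C\eta$.

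The prior probability that $\|\beta\|^2<vt/2$ or $|\bar g-1|>\eta$ is also at most $Ce^{-cn\eta^2}$. Thus the mass of the excluded set, multiplied by $1_E/N(\varepsilon;I)$, has expectation at most $Ce^{-cn\eta^2}$. Apply Markov's inequality and take $C_1$ large. $\square$

## Appendix B: The marginal likelihood for weak covariates

Assume the setting of Theorem 1, and set $\eta=n^{-c_1}$ with $c_1=\min(c_0,1/3)/3$. Then Lemma A.2 applies and $r_n=o(\eta)$. Write $W_g=p^{-1}\sum_{j\ge1}g_jX_jX_j^T$.

**Lemma B.1.** *W.h.p., uniformly over $|h|,|v-1|,t\le C\eta$,*
$$\log\mathbb E_gN\big(u-hz;v(I+tW_g)\big)=\Lambda_n-J+o(J+nr_n^2),$$
*where $\Lambda_n=\log N(u;I)+\omega^{*2}\operatorname{tr}W^2/4$ and*
$$J=\frac n4\Big\{h^2+(v-1+t-\omega^*)^2+\frac{(t-\omega^*)^2}{\gamma}\Big\}.$$

*Proof.* Put $w=(u-hz)/\sqrt v$, $\zeta_j=X_j^Tw/\sqrt n$ and $\kappa=tn/p$. Given $X$, the vector $u$ is centred normal with covariance $I+\omega^*W$. Together with (2), this gives, w.h.p. and uniformly,
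$$\max_j|\zeta_j|+\max_j|X_j^TWw|/\sqrt n\le C\sqrt{\log n}.$$
The same tail bounds give $\max_j|\zeta_j-X_j^T\varepsilon/\sqrt n|\to0$. Given $\varepsilon$, the variables $X_j^T\varepsilon$ are independent normals. Hence
$$p^{-1}\sum_j\zeta_j^2\to1,\qquad p^{-1}\sum_j\zeta_j^4\to3.\tag{5}$$

Fix data with these properties, and define $D(g)=\log N(w;I+tW_g)-\log N(w;I)$. Steps 1–3 show that
$$\log\mathbb E_ge^{D(g)}=D(\mathbf 1)+o(nt^2)+o(1).\tag{6}$$
Probabilities in these steps refer to $g$. We call an event *negligible* if its probability is at most $\exp(-n/\log^Cn)$.

*Step 1: truncated weights.* Let $L=\log^2n$ and $g_j'=\min(g_j,L)$. The mean of $g_j'$ is $1+O(n^{-10})$, its variance is $1/a+o(1)$, and $\|tW_{g'}\|\le CtL$. With $B=X^TX/n$, Taylor expansion gives
$$D(g')=\sum_jd_jg_j'+\kappa^2g'^TMg'+O(nt^3L^3),\tag{7}$$
where
$$d_j=\tfrac\kappa2(\zeta_j^2-B_{jj}),\qquad M_{ij}=\tfrac14B_{ij}^2-\tfrac12\zeta_i\zeta_jB_{ij}.$$
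The same expansion holds at $\mathbf 1$, and its remainder is $o(nt^2)$. The operator norm is submultiplicative for entrywise products, so $\|M\|\le C\log n$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for independent centred $e_j$ with $|e_j|\le L$ and any matrix $H$,
$$P\big(|e^THe-\mathbb Ee^THe|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{L^4\|H\|_F^2},\frac{x}{L^2\|H\|}\Big\}\Big).$$
Apply it to $e=g'-\mathbb Eg'$, with Hoeffding's inequality for the linear part. Outside a negligible event,
$$|g'^TMg'-\mathbb Eg'^TMg'|\le n/\log n.\tag{8}$$

*Step 2: large weights.* We have $X^TW_{g'}w/\sqrt n=Ag'$, where $A=p^{-1}X^TX\operatorname{diag}(\zeta)$. Both $\|A\|$ and $\|A\mathbf 1\|_\infty$ are $O(\sqrt{\log n})$. For a fixed set $S$ of rows, Hanson–Wright gives $\|A_Se\|^2\le CL^2\|A\|^2(|S|+x)$ with probability at least $1-2e^{-x}$. Take $x=2|S|\log p+n/\log^8n$ and sum over $S$. Outside a negligible event,
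$$\|A_Sg'\|^2\le|S|\log^Cn+n/\log n\quad\text{for all }S.\tag{9}$$

Now let $S=\{j\ge1:g_j>L\}$ and $K=I+tW_{g'}$. Passing from $g'$ to $g$ adds a positive semidefinite matrix with range in $\mathrm{col}(X_S)$, and increases the determinant. Since $X_S^TK^{-1}X_S\succeq cnI$, Woodbury's identity gives
$$D(g)-D(g')\le\frac Cn\|X_S^TK^{-1}w\|^2.$$
The vector $K^{-1}w$ equals $w-tW_{g'}w$ up to an error of norm $O(t^2L^2\sqrt n)$. On (9), therefore,
$$D(g)\le D(g')+C|S|\log n+o(nt^2).\tag{10}$$

*Step 3: averaging.* We have $\max_j|d_j|L\to0$, and $P(g_j>L)$ is smaller than every power of $n$. Hence both $\mathbb E[e^{d_jg_j'}n^{C1\{g_j>L\}}]$ and $\mathbb E[e^{d_jg_j'};\,g_j\le L]$ equal
$$\exp\big\{d_j+(1+o(1))\,d_j^2/(2a)+O(n^{-2})\big\}.$$
Use (7), (8) and (10) for an upper bound on $\mathbb E_ge^{D(g)}$, and restrict to $S=\emptyset$ for a lower bound.

The negligible events affect neither bound. Indeed, $D(g)\le\frac\kappa2\sum_jg_j\zeta_j^2$, so $e^{D(g)}$ and $e^{\sum d_jg_j'}$ have second moments at most $e^{Cn\eta\log n}$. By Cauchy–Schwarz, negligible events contribute at most $\exp(-n/\log^Cn)$, whereas $e^{D(\mathbf 1)}\ge e^{-Cn\eta}$. We obtain
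$$\log\mathbb E_ge^{D(g)}=D(\mathbf 1)+\frac1a\Big(\frac12\sum_jd_j^2+\kappa^2\operatorname{tr}M\Big)+o(nt^2)+o(1).$$
By (5), $\sum_jd_j^2=\kappa^2(p/2+o(n))$ and $\operatorname{tr}M=-p/4+o(n)$. The two corrections cancel, which proves (6).

*Step 4: the normal likelihood.* Put $V=(v-1)I+vtW$ and $q=|h|+|v-1|+t$. For $i=0,1,2$,
$$u^TW^iu=\operatorname{tr}W^i+\omega^*\operatorname{tr}W^{i+1}+O_P(\sqrt n),\qquad z^TW^iu=O_P(\sqrt n).$$
A second-order expansion therefore gives, w.h.p.,
$$\log N(u-hz;I+V)=\Lambda_n-\frac{nh^2}4-\frac14\operatorname{tr}(V-\omega^*W)^2+o(nq^2+n\omega^{*2})+O\big(q\sqrt{n\log n}\big).$$
Insert the limits of $\operatorname{tr}W/n$ and $\operatorname{tr}W^2/n$. All errors are $o(J+nr_n^2)$, because $nq^2\le C(J+nr_n^2)$ and $nr_n^2\ge n^{1/3}$. $\square$

## Appendix C: Proofs for weak covariates

### C.1 Proof of Theorem 1

By Lemma A.2, we may restrict to $|h|,|v-1|,t\le C\eta$. There,
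$$J+b|\alpha|=(1+o(1))\,nF_n(\alpha,t)+\tfrac n4(v-1+t-\omega^*)^2.$$
Fix a small $\epsilon>0$. By (4), the prior expectation of $e^{(1-\epsilon)b|\alpha|}$ is a finite constant. Lemma B.1 thus bounds the mass of $\{F_n(\alpha,t)>\inf F_n+\delta r_n^2/2\}$ by
$$\exp\big\{\Lambda_n-(1-2\epsilon)\,n\,(\inf F_n+\delta r_n^2/2)+o(nr_n^2)\big\}.$$

Replacing $t$ by $\max(t,\epsilon r_n)$ raises $F_n$ by at most $C\epsilon r_n^2$. We can therefore choose $(\alpha_1,t_1)$ with $t_1\ge\epsilon r_n$ and $F_n(\alpha_1,t_1)\le\inf F_n+C\epsilon r_n^2$. Necessarily, $|\alpha_1-\alpha^*|+t_1=O(r_n)$.

Integrate over a cube of side $n^{-2}$ around $(\alpha,t,v)=(\alpha_1,t_1,1+\omega^*-t_1)$. By (4), the prior density there is at least $n^{-C}e^{-b|\alpha|}$. The evidence is thus at least
$$\exp\big\{\Lambda_n-n\inf F_n-C\epsilon nr_n^2-o(nr_n^2)\big\}.\tag{11}$$

Since $\inf F_n=O(r_n^2)$, a sufficiently small $\epsilon$ proves the claim for $F_n(\alpha,t)$ with $\delta/2$. Finally, $\omega=t(1+O(\eta))$ by Lemma A.2. This changes $F_n$ by $o(r_n^2)$ wherever $F_n=O(r_n^2)$. $\square$

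### C.2 Proof of Theorem 2

*The budget.* Here $nr_n^3\to\infty$, and (1) gives $\hat\omega\asymp r_n$. Suppose $F_n(\alpha,t)\le\inf F_n+\delta r_n^2$, and put $t'=\max(t,\delta r_n)$. Since $|h|\le Cr_n$,
$$F_n(\alpha^*,t')\le F_n(\alpha,t')+\frac{Cr_n}{\sqrt{n\delta r_n}}\le F_n(\alpha^*,\hat\omega)+C\delta r_n^2+o(r_n^2).$$
The function $F_n(\alpha^*,\cdot)$ has second derivative at least $1/(2\gamma)$, so $|t'-\hat\omega|\le C\sqrt\delta\,r_n$. As $\delta$ is arbitrary, both $t/\hat\omega$ and $\omega/\hat\omega$ tend to one under the posterior.

*The effect.* For $\delta_n\to0$ slowly enough, the posterior concentrates on $\{|h|\le1\}\cap\mathcal G$, where
$$\mathcal G=\{|t/\hat\omega-1|\le\delta_n,\ |v-1|\le C\eta,\ \|\beta\|^2\le C\eta\}.$$
On $\mathcal G$, we have $b=(1+o(1))\,n\lambda_n/2$. Also $n\lambda_n^2\asymp1/\hat\omega\ge n^c$, so powers of $n$ are $e^{o(n\lambda_n^2)}$. Define
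$$\Psi(h)=\frac{h^2}4+\frac{\lambda_n}2\big(|\alpha^*+h|-|\alpha^*|\big).$$
Its minimiser is $\hat h=-\operatorname{sign}(\alpha^*)\min(|\alpha^*|,\lambda_n)$, and $\Psi(h)\ge\Psi(\hat h)+(h-\hat h)^2/4$.

Consider the measure
$$\mu(dt,dv,d\beta)=1_{\mathcal G}\,N(u-X\beta;vI)\,e^{-b|\alpha^*|}\,\Pi'(dt,dv,d\beta),$$
which does not depend on $z$. W.h.p., $|z^Tu|\le\sqrt{n\log n}$. The unnormalised posterior on $\mathcal G$ is then
$$\exp\Big\{-n\Psi(h)-\frac{h\,z^TX\beta}v+o(nh^2+n\lambda_n^2)\Big\}\,\chi_b(\alpha)\,d\alpha\,d\mu,$$
where $\chi_b(\alpha)=b\,k(b\alpha)e^{b|\alpha|}$. By (4), on $|h|\le1$ the function $\chi_b$ is at least $n^{-C}$ and has integral at most $n^C$.

On $\mathcal G$ we have $\|X\beta\|^2=o(n)$, so (2) gives $\mathbb E_ze^{-hz^TX\beta/v}\le e^{o(nh^2)}$. By Markov's inequality, w.h.p. the part with $|h-\hat h|>\delta\lambda_n$ has mass at most
$$\mu(\mathcal G)\exp\{-n\Psi(\hat h)-n\delta^2\lambda_n^2/5\}.$$

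For the evidence, restrict to $|h-\hat h|\le n^{-2}$ and apply Jensen's inequality under $\mu/\mu(\mathcal G)$. By (2), the average of $z^TX\beta/v$ under this measure is $O_P(\sqrt n)$. The evidence is therefore at least $\mu(\mathcal G)\exp\{-n\Psi(\hat h)-o(n\lambda_n^2)\}$. The ratio of the two bounds tends to zero. $\square$

### C.3 Proof of Corollary 4

For $\omega^*=0$ and $\alpha\neq0$, the optimal budget is $(2a\gamma^3\alpha^2/n)^{1/5}$. Hence, for all $\alpha$,
$$4\inf_\omega F_n(\alpha,\omega)=(\alpha-\alpha^*)^2+5c_\star n^{-2/5}|\alpha|^{4/5}.$$
In case 1, $r_n\asymp n^{-1/3}$. Theorem 1 thus places $n^{1/3}\alpha$ near the minimisers of the stated objective.

For $x,A>0$, this objective minus its value at zero is $A(A+5c_\star A^{-1/5}-2x)$. The minimum of $A+5c_\star A^{-1/5}$ is $6c_\star^{5/6}=2x_0$, attained at $A=x_0/3$. Zero is therefore the unique minimiser for $x<x_0$. For $x>x_0$, the unique minimiser is the larger root of $A+2c_\star A^{-1/5}=x$, which tends to $x_0/3$ as $x\downarrow x_0$.

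Case 2 follows from Theorem 2, since (1) gives $\lambda_n=2c_\star|\alpha^*|^{-1/5}n^{-2/5}=o(|\alpha^*|)$. In both cases, if $\alpha^*\ne0$ then $|\alpha|<|\alpha^*|$ under the posterior. Coverage therefore tends to zero. $\square$

### C.4 Proof of Corollary 5

Here $r_n\asymp n^{-1/5}$. By Lemma A.2, Section C.1 and the first step of Section C.2, we have $|h|\le Cr_n$ and $\|X\beta\|^2\ge cnr_n$ outside posterior probability $e^{-n^c}$.

Suppose that also $u^TX\beta\le\|X\beta\|^2/4$. Since $|hz^TX\beta|\le\|X\beta\|^2/8+2nh^2$, the likelihood is then at most
$$e^{-cnr_n}\sup_{h,v}N(u-hz;vI)=N(u;I)\,e^{-cnr_n+O_P(1)}.$$
By (11), the evidence is at least $N(u;I)e^{-Cnr_n^2}$. Thus $u^TX\beta\ge cnr_n$ outside posterior probability $e^{-n^c}$. With $e_1=X^Tu/\|X^Tu\|$, this implies $\beta^Te_1\ge cr_n$.

For a new observation, put $G=\sin(\tilde y-\alpha^*\tilde z)\sin(\tilde x^Te_1)$. Its true expectation is zero. Its expectation under $(\alpha,\beta,v)$ is
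$$\mathbb E[\cos(h\tilde z)]\;e^{-(1+v+\|\beta\|^2)/2}\sinh(\beta^Te_1).$$
Its posterior predictive expectation is therefore at least $cr_n$. Since $|G|\le1$, Pinsker's inequality gives $\Delta_n\ge cnr_n^2\asymp n^{3/5}$. $\square$

## Appendix D: Proofs for general covariate signal

Use the coordinate $T=vt$. Given $T$, the prior of $(\alpha,\beta)$ is free of $v$, and $\alpha$ has density $k_T(\alpha)=b\,k(b\alpha)$ with $b=\sqrt{2ap/T}$. The density of $(T,v)$ is $\pi(v)f(T/v)/v$. Uniformly in $T$, it changes by a bounded factor as $v$ ranges over $\mathcal I=[1/C_0,\,C_0+C_0^2]$. Define
$$\nu_0=1\{v\in\mathcal I\}\,N(u-X\beta;vI)\,\Pi',\qquad \nu=1\{\|\beta\|\le C_0,\ T\le C_0^2\}\,\nu_0.$$
Neither measure depends on $z$. By Lemma A.1, their total masses $|\nu_0|$ and $|\nu|$ are at least $e^{-Cn}$ and differ by at most $e^{-C'n}$.

**Lemma D.1 (Bounds from randomisation).** *For deterministic sets $H$ and $\mathcal T$, the mass of $\mathcal K\cap\{h\in H,\ T\in\mathcal T\}$ is at most*
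$$O_P(1)\int_{\mathcal T}\int_Hk_T(\alpha^*+h)\,e^{-cnh^2}\,dh\,d\nu.\tag{12}$$
*For an interval $H_0\subset[-2n^{-1/2},2n^{-1/2}]$ of length $n^{-1/2}$, the evidence is at least*
$$e^{-O_P(1)}\,n^{-1/2}\int\inf_{h\in H_0}k_T(\alpha^*+h)\,d\nu.\tag{13}$$
*The $O_P(1)$ terms are uniform over bounded $(\alpha^*,\beta^*)$ and over the sets involved.*

*Proof.* Put $m=\|Qu\|\ge c\sqrt n$, $e_0=Qu/m$ and $\xi=z^Te_0=O_P(1)$. For every $\beta$, the residual $w=u-X\beta$ has component $m$ along $e_0$. Condition on $X,u,\xi$ and $\|z\|$. The component $z_\perp$ is then uniform on a sphere in $e_0^\perp$, with squared radius $R_0^2=(n-1)s^2$, where $s^2\to1/2$.

Compare it with $z'\sim\mathrm{normal}(0,s^2I_{n-1})$. Spherical averages of $e^{hz'^Tw_\perp/v}$ increase with the radius, and $P(R_0^2\le\|z'\|^2\le R_0^2+\sqrt n)\ge c$. With $v'=v+s^2h^2$, it follows that
$$\mathbb E\,N(w_\perp-hz_\perp;vI)\le Ce^{h^2\sqrt n/(2v)}\,N(w_\perp;v'I).$$
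Along $e_0$, and on $\mathcal K$,
$$\frac{N(m-h\xi;v)}{N(m;v')}\le C\exp\Big(-\frac{m^2s^2h^2}{2vv'}+\frac{m|h\xi|}v\Big)\le Ce^{C\xi^2-cnh^2}.$$
Multiply these bounds, integrate, and change variables from $v$ to $v'\in\mathcal I$. Markov's inequality gives (12).

For (13), apply Jensen's inequality under the probability measure proportional to $\inf_{H_0}k_T(\alpha^*+h)\,d\nu$. The average of $w/v$ has norm at most $C\sqrt n$ and is independent of $z$. By (2), the average of $(hz^Tw-h^2\|z\|^2/2)/v$ is $O_P(1)$ uniformly on $H_0$. $\square$

**Proof of Theorem 3, part 1.** Put $T_1=n^{-1/3}$. For $T\le T_1\le T'\le2T_1$, $v\in\mathcal I$ and $\bar g\le C_0$,
$$\frac{N(u;vI+TW_g)}{N(u;vI+T'W_g)}\le e^{T'\operatorname{tr}W_g/(2v)}\le e^{Cn^{2/3}}.$$
Given $v$, the interval $[T_1,2T_1]$ has prior probability at least $n^{-C}$. Integrating, and using Lemma A.1 for the discarded sets, gives $|\nu|\le e^{Cn^{2/3}}\nu(T\ge T_1)$.

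For $T\ge T_1$ we have $b\le Cn^{2/3}$. By (4) and (13), the evidence is at least $|\nu|e^{-Cn^{2/3}}$ w.h.p. By (12), the mass of $\mathcal K\cap\{|h|>\delta\}$ is at most $O_P(1)|\nu|e^{-cn\delta^2}$. The ratio tends to zero. $\square$

**Proof of part 2.** We first show that $T$ stays away from zero. Let $\hat v=\|u\|^2/n$, which tends to $1+\omega^*$.

On $\mathcal K\cap\{T\le\delta\}$, Chernoff's bound gives $\|\beta\|_1\le C\sqrt{\delta n}$ outside a set of mass $e^{-C'n}$, with $C$ independent of $\delta$. Fourth moments give $\|X^Tu\|_4+\|X^Tz\|_4=O_P(n^{3/4})$. By Hölder's inequality,
$$(u-hz)^TX\beta\le\|X^T(u-hz)\|_4\,\|\beta\|_1^{1/2}\|\beta\|^{1/2}\le O_P(1)\,\delta^{1/4}n.$$
The remaining mass of this set is therefore at most $N(u;\hat vI)\exp\{O_P(1)\,\delta^{1/4}n\}$.

In the other direction,
$$\log\frac{N(u;vI+TW_g)}{N(u;vI)}\ge\frac T{2v}\Big(\frac{u^TW_gu}v-\operatorname{tr}W_g\Big)-\frac{T^2\|W_gu\|^2}{2v^3}.$$
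Take $|v-\hat v|\le1/n$ and average over $g$. The bracket averages to $n\omega^*/(\gamma(1+\omega^*))+o_P(n)$, while $\mathbb E_g\|W_gu\|^2\le Cn$. For a small fixed $T_2$, Jensen's inequality gives $\nu(T_2\le T\le2T_2)\ge e^{cn}N(u;\hat vI)$. By (4) and (13), the evidence satisfies a bound of the same form. Hence $\{T\le\delta\}$ has exponentially small posterior probability, except on an event whose limiting probability vanishes as $\delta\to0$.

For $\delta\le T\le C_0^2$ we have $b\asymp\sqrt n$. By (4), the ratio $k_T(\alpha^*+h)/k_T(\alpha^*)$ lies between $ce^{-b|h|}$ and $Ce^{b|h|}$ when $|h|\le|\alpha^*|/2$. By (12) and (13), the posterior probability of $\{T\ge\delta,\ M_nn^{-1/2}<|h|\le|\alpha^*|/2\}\cap\mathcal K$ is at most
$$O_P(1)\int_{|x|>M_n}e^{C|x|-cx^2}\,dx\ \to\ 0.$$
Part 1 covers larger $|h|$. $\square$

**Proof of part 3.** By symmetry, take $\alpha^*>0$. For small $\rho$, Lemma A.2 with $\eta=2C_1\rho$ gives $T\le C\rho$ under the posterior. For such $T$, (4) gives
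$$k_T(\alpha^*-n^{-1/2})\ge c\,e^{b/\sqrt n}\,k_T(\alpha^*)\ge c\,e^{c/\sqrt\rho}\,k_T(\alpha^*).$$
Apply (12) with $H=[0,\infty)$ and $\mathcal T=(0,C\rho]$, and apply (13) with $H_0=[-2n^{-1/2},-n^{-1/2}]$. Since $k_T$ decreases on $(0,\infty)$,
$$\Pi(\alpha\ge\alpha^*\mid y)\le O_P(1)\,e^{-c/\sqrt\rho}+o_P(1),$$
where the $O_P(1)$ term is uniform in $\rho$. The interval covers $\alpha^*$ only if the left-hand side is at least its fixed tail probability. For small $\rho$, the probability of this event has limit superior at most $\epsilon$. $\square$
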